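# The limits of foresight in mixed populations: from risk dominance to maximin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far limited foresight can promote efficient coordination in Mengel's (2008) learning model when each class of players contains at least one myopic agent. We consider symmetric $2\times2$ coordination games with Pareto ranked equilibria, unobserved types, one match at a time, large samples and long memories. Forward-looking agents recall $h$ rounds and plan $k$ rounds ahead. Let $K=\min\{k,h+1\}$ and let $q$ solve $(1-q)^K=q$. In stag hunts with a constant safe payoff, the efficient action is selected if the ratio of the safe to the efficient payoff is below $q$, and the safe action if it is above $q$. Since $q<1/2$ and $q\sim(\log K)/K$, foresight shrinks the set of such games that are played efficiently. More generally, if no miscoordination pays more than an equilibrium, the efficient action can be selected only if it maximizes $q$ times the coordination payoff plus $1-q$ times the miscoordination payoff. This bound is tight when all forward-looking agents belong to one class. In such populations a large $K$ selects the maximin action whenever that action is unique.

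Keywords: Learning, Limited Foresight, Stochastic Stability, Maximin.
JEL-Classification: C72, C73.

# 1 Introduction

Myopic learners often coordinate badly. In the models of Young (1993) and Kandori, Mailath and Rob (1993), rare mistakes lead to the risk-dominant equilibrium even if everybody prefers the other one. One may hope that agents who think about the next few rounds would do better. Mengel (2008, 2014) has proposed a model in which to examine this hope. Her agents play finitely repeated games, learn what tends to follow each history of $h$ rounds, and plan $k$ rounds ahead. Her Proposition 4 states that a population of such agents, given large samples, selects the efficient equilibrium over the risk-dominant one. She also suggests that longer foresight favors efficiency, and she studies populations of myopic and forward-looking agents in the Prisoner's Dilemma.[1]

In this paper we ask how much of the case for efficient coordination extends to mixed populations. We assume that each of the two classes of players contains at least one of Young's myopic agents and that types are not observed. One pair plays at a time, samples are large, and memories are long relative to samples. The share of forward-looking agents is arbitrary. There may be only one of them, or they may be the whole population except for two agents.

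We find that foresight then works against efficiency. Let $K=\min\{k,h+1\}$ and define $q=q_K\in(0,1)$ by

$$(1-q)^K=q. \tag{1}$$

Give each action an index equal to $q$ times its payoff when the opponent matches it, plus $1-q$ times its payoff when he does not. Consider symmetric $2\times2$ coordination games in which no miscoordination pays more than an equilibrium. We show that the inefficient action is selected in every mixed population whenever it has the higher index. This bound cannot be improved: if the efficient action has the higher index and the forward-looking agents all belong to one class, the efficient action is selected. In stag hunts with a constant safe payoff the criterion is exact for every mixed population. At $K=1$ the index would express risk dominance, and as $K$ grows it comes to express the maximin criterion.

The reason is that a forward-looking agent counts a bad experience several times. Suppose she has sometimes been let down after a run of successful coordination. She expects to face this risk in every round for as long as the run lasts, so she may prefer to end the run herself. Myopic agents learn from her behavior and pass it on. The main difficulty in the proofs is that her choice also depends on memories of histories that are almost never visited, and these may contain anything.

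Other work has added more sophisticated agents to myopic populations. Sáez-Martí and Weibull (1999) and Matros (2003) let some agents best respond to best responses. Matros shows that the same minimal curb set is selected as without them, provided their share is below one. In our setting a single forward-looking agent can change the selection. Ellison (1997) asks when one rational player gains from manipulating myopic learners. Our agents make no attempt to influence the beliefs of others. Risk dominance survives foresight about population play in Matsui and Matsuyama (1995) and Blume (2004). Jindani (2022) and Wang and Wu (2026) select high payoffs in repeated games by means of payoff-dependent experimentation, whereas mistakes here are uniform.

There is also a literature linking stochastic stability to maximin play through preferences (Sawa and Wu, 2018; Nax and Newton, 2019). The closest conclusion to ours is that of Mohammadi, Gao and Zhang (2026), who show that sufficiently strong entropic risk aversion selects the maximin equilibrium. Our agents are risk neutral, and the move towards maximin comes from their recall and foresight.

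Section 2 describes the model and Section 3 derives the selection criterion. Section 4 treats large $K$ and lists the cases we do not cover. Section 5 concludes, and an Appendix contains the proofs.

[1] Numbered results of Mengel refer to the 2008 version.

# 2 The Model

We use Mengel's model with one pair of agents playing at a time.

**The Game:** There are two finite classes of agents, $C_1$ and $C_2$. Repeatedly, one agent is drawn uniformly from each class, and the two play a *match* of $T$ rounds of the game

$$\begin{array}{|c|c|c|}\hline & z_1 & z_2\\ \hline z_1 & \lambda,\lambda & 0,\theta\\ \hline z_2 & \theta,0 & \delta,\delta\\ \hline\end{array}\qquad \lambda>\delta>0,\quad \lambda>\theta. \tag{2}$$

We write $\pi(z,z')$ for the payoff of $z$ against $z'$, and $\bar z$ for the action other than $z$. Action $z_1$ is efficient. Action $z_2$ is risk-dominant if $\theta+\delta>\lambda$. The unique maximin action is $z_2$ if $\theta>0$ and $z_1$ if $\theta<0$.

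**Histories:** The history in round $t$ is the list of action pairs from the last $\min\{h,t-1\}$ rounds of the current match. It is *full* if it has length $h$ and *short* otherwise. The set of histories is $\mathcal H$. A match *visits* $H$ if $H$ is the history in one of its rounds. A short history is visited at most once per match.

**Beliefs:** A *forward-looking* agent has one memory for each $H\in\mathcal H$. Its $m$ *entries* are the actions her opponents chose at her last $m$ visits to $H$, and it is updated after each visit. In every round she draws $\rho$ entries from each memory, uniformly, without replacement and independently across memories. The sample frequencies are her beliefs. A *myopic* agent has a single memory, holding the last $m$ actions played against her, and samples from it in the same way. Nobody observes the opponent's type.

**Action Choice:** In round $t$ a forward-looking agent has horizon $\ell=\min\{k,T-t+1\}$. She chooses a *plan*, that is, a vector of $\ell$ actions, to maximize her expected total payoff given her beliefs. She *intends* to play its first action. A myopic agent has horizon one. Ties are broken uniformly. With probability $\varepsilon$, independently of everything else, an agent makes a *mistake* and plays the action she did not intend.

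**Populations:** A population is *mixed* if each class contains a myopic agent and there is at least one forward-looking agent. A mixed population is *one-sided* if all its forward-looking agents are in the same class. Throughout, the population is mixed and

$$h\ge1,\qquad k\ge2,\qquad h,k<T/2,\qquad m\ge4^{h+1}T\rho. \tag{3}$$

**State:** The state is the list of all memories between two matches. It follows a finite Markov chain. For $\varepsilon>0$ this chain has a unique stationary distribution $\mu^\varepsilon$ (see the remark after Lemma 1). A state $s$ is *stochastically stable* if $\lim_{\varepsilon\to0}\mu^\varepsilon(s)>0$. The limit distribution is stationary for $\varepsilon=0$, so such states lie in minimal absorbing sets of the process without mistakes.

**Definition** A *$z$-convention* is an absorbing state of the process without mistakes in which all agents play $z$ in all rounds. Action $z$ is *selected* if every stochastically stable state is a $z$-convention.

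The state $s(z)$ in which every entry of every memory is $z$ is a $z$-convention. Other $z$-conventions differ from it in memories off the path of play.

**Example 1** *Let $\lambda=5$, $\theta=\delta=2$ and $(h,k)=(1,2)$, so that $z_1$ is both efficient and risk-dominant. A myopic agent abandons $z_1$ only if she gives $z_2$ probability at least $0.6$. Now suppose that a forward-looking agent gives $z_2$ probability $0.38$ after $(z_1,z_1)$ and probability zero elsewhere. After $(z_1,z_1)$ she expects $6.922$ from playing $z_1$ twice, and $7$ from playing $z_2$ and then $z_1$. She chooses $z_2$. By contrast, neither type ever chooses $z_1$ unless some belief gives it probability at least $0.4$.*

# 3 Results

The benchmark is Young's (1993) result that adaptive play with large samples and long memory selects the risk-dominant action. With $K=\min\{k,h+1\}$ and $q$ given by (1), define

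$$I(z)=q\,\pi(z,z)+(1-q)\,\pi(z,\bar z).$$

Thus $I(z_1)=q\lambda$ and $I(z_2)=q\delta+(1-q)\theta$. Risk dominance corresponds to $q_1=1/2$. Under (3) we have $K\ge2$ and $q<1/2$.

"For large $\rho$" means for all $\rho$ above a bound that depends only on the payoffs, $h$, $k$ and $T$. This bound does not depend on $m$ or on the population. The letter $\kappa$ denotes positive constants that do not depend on $\varepsilon$, and all estimates are for small $\varepsilon$.

## 3.1 Absorbing States

We first identify the states from which the population can go either way.

**Definition** A myopic agent is *undecided* if each action is a best response to some sample from her newest $m-2\rho T$ entries. The set of states with an undecided agent is $U$.

**Lemma 1** *From every state in $U$, both $s(z_1)$ and $s(z_2)$ can be reached without mistakes.*

**Proof.** See the Appendix. ■

The idea is that two myopic agents can keep each other undecided. They can then lead every other agent through all histories and overwrite all her memories. With mistakes, $U$ can be reached from any state. Hence so can $s(z_1)$, which shows that $\mu^\varepsilon$ is unique.

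**Proposition 1** *In every game (2), the process without mistakes converges almost surely to a convention.*

**Proof.** See the Appendix. ■

The argument is related to Mengel's Claim 5, in which myopic agents spread defection in the Prisoner's Dilemma.

## 3.2 Stochastically Stable States

Every passage from a $z$-convention to a $\bar z$-convention goes through $U$. In the spirit of Ellison (2000), we compare the times needed to reach $U$ from the two sides. We start with a lower bound.

**Definition** Let $x(H)$ be the probability an agent gives to $\bar z$ at history $H$. Action $z$ is *robust* if an agent of either type intends $z$ in every round and at every history whenever $\sum_Hx(H)\le q$. For a myopic agent the sum has one term.

**Lemma 2** *(i) If $\theta\le\delta$ and $I(z)>I(\bar z)$, then $z$ is robust. (ii) If $\theta>\delta>q(\lambda+2\theta)$, then $z_2$ is robust.*

**Lemma 3** *If $z$ is robust and $q\rho>T$, the expected number of matches needed to reach $U$ from $s(z)$ is at least $\kappa\varepsilon^{-(q\rho-T)}$.*

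**Proofs.** See the Appendix. ■

Lemma 2 allows the adverse entries to be spread over the histories in any way. It also covers agents who plan much further ahead than they recall.

For the upper bound we need an agent whose beliefs off the path are like those in Example 1. Call a full history *$z$-simple* if exactly one of its rounds differs from $(z,z)$.

**Definition** A state is *$z$-primed* if there are a forward-looking agent $i$ and a myopic agent $y$ of the other class with the following properties.

- Agent $y$ has fewer than $\rho$ entries $\bar z$.
- If $z=z_1$, agent $i$ has fewer than $\rho$ entries $z_2$ at every history that is $z_1$-simple or contains no $z_2$.
- If $z=z_2$, agent $i$ has fewer than $\rho$ entries $z_1$ at every history.

**Lemma 4** *Assume $I(z)<I(\bar z)$, and assume $z=z_1$ or $\theta\le\delta$. There is $x_0\in(0,q)$, depending only on the payoffs and $K$, such that for large $\rho$ the set $U$ can be reached from every $z$-primed state with $\lceil x_0\rho\rceil$ mistakes.*

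**Lemma 5** *Assume that the population is one-sided, or that $z=z_1$ and $\theta\le\delta$. Let $\rho$ be large. From any $z$-convention, the process reaches $U$ or a $z$-primed state within $2\varepsilon^{-(2h+1)}$ matches with probability at least $\kappa\varepsilon^{2h+1}$.*

**Proofs.** See the Appendix. ■

The exponents in Lemma 5 do not depend on $\rho$. Renewing the memories off the path takes many mistakes, but these need not occur close together. We can now state the main result.

**Proposition 2** *Assume $\theta\le\delta$. For large $\rho$ the following hold.*

*(i) If $q\lambda<q\delta+(1-q)\theta$, then $z_2$ is selected in every mixed population.*

*(ii) If $q\lambda>q\delta+(1-q)\theta$, then $z_1$ is selected in every one-sided population.*

*(iii) If $q\lambda>q\theta+(1-q)\delta$, then $z_1$ is selected in every mixed population.*

**Proof.** See the Appendix. ■

Part (i) bounds what foresight can achieve, and part (ii) shows that the bound is tight. If $z_2$ is risk-dominant, then $0<\lambda-\delta<\theta$, so the inequality in (i) holds for every $K$. Hence in each game of Mengel's Proposition 4 with $\theta\le\delta$, and for every $(h,k)$, one myopic agent per class is enough for the inefficient action to be selected when $\rho$ is large.

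## 3.3 Application to the Stag Hunt

If $z_2$ pays the same whatever the opponent does, the inequalities in (ii) and (iii) coincide.

**Corollary** *Let $\theta=\delta$. For large $\rho$ and in every mixed population, $z_1$ is selected if $\delta/\lambda<q_K$ and $z_2$ is selected if $\delta/\lambda>q_K$.*

| $K$ | 1 (benchmark) | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| $q_K$ | 0.500 | 0.382 | 0.318 | 0.245 | 0.165 | 0.056 |

By (1), $q_K$ is strictly decreasing and $q_K\sim(\log K)/K$. The efficient payoff must therefore exceed the safe payoff by a factor of about $K/\log K$. The threshold is the same for every share of forward-looking agents. In Example 1, a single such agent makes an otherwise myopic population of any size select $z_2$.

# 4 Extensions

## 4.1 Long Recall and Foresight ($K\to\infty$)

For large $K$ and one-sided populations, the restriction $\theta\le\delta$ can be dropped.

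**Proposition 3** *For every game (2) with $\theta\ne0$ there is $K_0$ such that, if $\min\{k,h+1\}\ge K_0$ and $\rho$ is large, the maximin action is selected in every one-sided population. If $0<\theta\le\delta$, it is selected in every mixed population.*

**Proof.** See the Appendix. ■

In the limit the criterion is ordinal. However large the gain from efficient coordination, only the ranking of the two miscoordination payoffs matters.

## 4.2 Cases Not Covered

When both classes contain forward-looking agents, we have not settled games with $\theta>\delta$. Nor have we settled, for such populations, games with $\theta<\delta$ that satisfy the inequality in (ii) but not the one in (iii). The obstacle is that forward-looking agents may sustain each other's memories off the path, so that our proof of Lemma 5 does not apply.

Our myopic agents have $(h,k)=(0,1)$, as in Young's model. Those in Mengel's Section 4.1 have $(1,1)$. We make no claim about populations without our type, and in particular none about the homogeneous populations of her Proposition 4. Finally, (3) requires long memory. This is compatible with her Propositions 2 and 4, but not with the upper bound on memory that she uses to sustain non-Nash play.

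# 5 Conclusions

We have found a sharp limit to the efficiency that foresight can deliver when some agents remain myopic, samples are large and memories are long. In stag hunts with a constant safe payoff, the threshold $1/2$ of risk dominance is replaced by the root of $(1-q)^K=q$. In one-sided populations, enough recall and foresight lead to the maximin action.

It would be useful to know whether the index $I$ decides all games with $\theta<\delta$ when both classes look ahead. Another open question is how the threshold changes when memory is too short for occasional deviations to accumulate.

# A Appendix: Proofs

Every pair of agents, every sample and every optimal plan has positive probability. When constructing a path we may therefore choose them freely. As in Young (1993), we often let an agent draw the same sample repeatedly. An agent "samples $z$" at a history if all entries in her sample there are $z$.

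**The two sides of $U$.** Outside $U$, each myopic agent has fewer than $\rho$ entries of some action among her newest $m-2\rho T$. She thus has fewer than $3\rho T$ such entries in total. A match changes this number by at most $T$, and $m\ge16\rho T$. So her majority action cannot change in a transition between two states outside $U$. Fix one myopic agent, and let $W(z)$ be the set of states outside $U$ in which her majority action is $z$. The process can leave $W(z)$ only by entering $U$, and $W(z)$ contains all $z$-conventions.

**Losses.** Given $z$, we measure payoffs as losses relative to $\pi(z,z)$:

$$a=\pi(z,z)-\pi(\bar z,z),\qquad b=\pi(z,z)-\pi(z,\bar z),\qquad c=\pi(z,z)-\pi(\bar z,\bar z).$$

For $z_1$ we have $(a,b,c)=(\lambda-\theta,\lambda,\lambda-\delta)$, all positive. For $z_2$ we have $(a,b,c)=(\delta,\delta-\theta,\delta-\lambda)$. If $\theta\le\delta$, then $b\ge0$ and $c\le a$ in both cases. Also,

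$$I(z)-I(\bar z)=(1-q)a+qc-(1-q)b. \tag{4}$$

**Proof of Lemma 1**

(i) *Two teachers.* Let $y$ be undecided and let $y'$ be a myopic agent of the other class. Agent $y$ can play either action in each of her next $2\rho T$ rounds. Match the two $2\rho$ times, with $y$ using both actions in each match. In the last $\rho$ of these matches $y'$ can use both actions too, and we let her do so.

From now on, insert one such match between any two other matches. Then $y$ and $y'$ always have $\rho$ entries of each action among their newest $2(\rho+1)T$. They can therefore play whatever we wish. We call them teachers.

(ii) *Reaching every history.* Take a forward-looking agent $i$ and match her repeatedly with the teacher of the other class. Let $D$ be the set of histories at which she has received at least $\rho$ entries of each action in these matches. We show that, if $D\ne\mathcal H$, the next match can visit a history outside $D$. At the first such visit the teacher supplies an action that is still lacking. So $D=\mathcal H$ after at most $2\rho|\mathcal H|$ matches, and by (3) no new entry has been forgotten by then.

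Define a deterministic belief $\beta$ as follows. On $D$ it predicts $z_2$. At any other history it predicts an action of which $i$ has at least $\rho$ entries there. She can hold this belief until the match first leaves $D$. Let $V_\ell(H)$ be her maximal payoff over $\ell$ rounds from $H$ under $\beta$, minus $\ell\delta$. Matching the predicted action pays at least $\delta$, so $0=V_0\le V_1\le V_2\le\dots$.

Suppose her current horizon $\ell$ and history $H$ satisfy $V_\ell(H)>0$. Let her use $\beta$ from then on, and let the teacher play $z_2$. At a history in $D$ she earns at most $\delta$, so the next history $H'$ satisfies $V_{\ell-1}(H')>0$. Hence the match continues. Her next horizon is at least $\ell-1$, so her value is again positive. As the match is finite, it must visit a history outside $D$.

Now take a shortest $Y\notin D$, and try to open the match with $Y$. Each proper initial segment $X$ of $Y$ is short and lies in $D$. Let $e$ be the action that $Y$ prescribes for $i$ after $X$. At $X$ let her use $\beta$, modified to predict $e$ at $X$. Since $X$ cannot recur, the continuation values are unchanged.

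- If some optimal plan starts with $e$, she plays $e$ and the teacher also follows $Y$.
- Otherwise she plays $\bar e$, and we let the teacher play $e$. Since $\pi(\bar e,e)<\pi(e,e)$, the resulting history has positive continuation value, and the previous paragraph applies.

In either case the match eventually visits a history outside $D$.

(iii) *Overwriting.* Fix $z$. For $j\le h$, a *sweep of depth $j$* consists of $4^j$ matches between $i$ and the teacher, one opening with each list of $j$ action pairs. After the opening the teacher plays $z$.

A sweep is feasible as long as $i$ has $\rho$ entries $z$ at every history and $\rho$ entries $\bar z$ at every history of length below $j$. Indeed, in each opening round she can sample the required action at the current history and $z$ at all others. Her continuation value is then independent of her choice, so she plays the required action.

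A sweep of depth $j$ adds both actions at each history of length below $j$. It adds at least one entry at each history of length $j$, and it adds only $z$ at lengths $j$ and above. Run $m$ sweeps of depth $h$, then $m$ of depth $h-1$, and so on down to depth $0$. During the first $\rho$ sweeps the entries from (ii) ensure feasibility, because $2\rho T|\mathcal H|+4^h\rho T\le m$. After that, the last $\rho$ completed sweeps provide the necessary entries at lengths up to the current depth, and longer histories already hold only $z$. At the end all entries of $i$ are $z$.

Do this for each forward-looking agent. Then let a teacher play $z$ for $m$ matches against each remaining myopic agent. Finally let the teachers play $z$ against each other for $m$ matches. The state is now $s(z)$. ■

**Proof of Proposition 1**

Let $E$ be a minimal absorbing set. By Lemma 1 it does not meet $U$, so $E\subseteq W(z)$ for some $z$. The agent $y$ who defines $W(z)$ can play $z$ throughout any match starting in $E$. Let her do so $m$ times against a myopic agent $y'$ of the other class. Then $z$ is the majority action of $y'$ in some state of $E$, and hence in all of them. So every other agent has a myopic partner who can always play $z$.

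Take $i\ne y,y'$ and consider matches in which this partner plays only $z$. Let $\Phi$ be the sum, over all entries $\bar z$ of $i$, of the number of further updates needed to erase the entry. A match that updates a memory containing $\bar z$ lowers $\Phi$. Any other match leaves her memories unchanged. Play such matches until $\Phi$ can be lowered no further.

If $i$ could now play $\bar z$ in such a match, the match could be repeated $\rho$ times. Her partner would become undecided, which is impossible in $E$. So against constant $z$ she surely plays $z$, and her memories do not change.

Treat each $i$ in turn, and then let $y$ and $y'$ play $z$ against each other $m$ times. The resulting state is a $z$-convention. By minimality it is the only state in $E$. ■

**Proof of Lemma 2**

For a myopic agent we need $(1-x)a+xc>xb$ for $x\le q$. In case (i), equation (4) gives $(1-x)a+xc\ge(1-q)a+qc>(1-q)b\ge xb$. In case (ii), the left side is $\delta-x\lambda>0$ and $b<0$.

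Consider a forward-looking agent. Let $H_0$ be the full history consisting only of $(z,z)$. Put $u=x(H_0)$ and $w=\sum_{H\ne H_0}x(H)$, so that $u+w\le q$. Suppose she always plays $z$, and call a choice of $\bar z$ by the opponent a *deviation*. Let $N_\ell(H)$ be the number of deviations she expects in $\ell$ rounds from $H$. Put $f(\ell)=N_\ell(H_0)$, with $f(\ell)=0$ for $\ell\le0$.

*Step 1.* From any $H\ne H_0$, rounds of $(z,z)$ lead to $H_0$ in at most $h$ steps through distinct histories. So a deviation precedes arrival at $H_0$ with probability at most $w$. The expected number of deviations before arrival is then at most $w/(1-w)$. If arrival takes at least $d$ rounds, it follows that

$$N_\ell(H)\le f(\ell-d)+\frac{w}{1-w}. \tag{5}$$

*Step 2.* For $1\le j\le h+1$ and all $\ell$,

$$f(\ell)-f(\ell-j)\le\phi_j:=\frac{1-(1-u)^j}{1-w}. \tag{6}$$

To see this, start at $H_0$. Let $p_t$ be the probability that round $t$ has history $H_0$ and a deviation, with $p_t=0$ for $t\le0$. Such rounds are at least $h+1$ apart, and each round is of this kind with conditional probability at most $u$. So any $j$ consecutive $p_t$ sum to at most $1-(1-u)^j$.

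Given such a round, let $g_n$ be the probability of a deviation $n$ rounds later and before the return to $H_0$, with $g_0=1$. By Step 1, $\sum_ng_n\le1/(1-w)$. The probability of a deviation in round $t$ is $\sum_ng_np_{t-n}$. Summing over $j$ consecutive rounds gives (6).

*Step 3.* We claim that

$$\phi_K\le1-q,\qquad \phi_{K-1}+\frac{w}{1-w}\le1-q. \tag{7}$$

Both left sides increase in $u$, so we may take $u=q-w$. The claims become

$$(1-q+w)^K\ge q+(1-q)w,\qquad (1-q+w)^{K-1}\ge q+(2-q)w.$$

The left sides are convex in $w$, so it suffices to prove the inequalities for their tangents at $w=0$. By (1) the first tangent is $q+Kqw/(1-q)$. This is large enough, because $q=(1-q)^K\ge1-Kq$.

The second tangent is $q/(1-q)+(K-1)qw/(1-q)^2$. It is large enough at $w=0$, so it remains to check $w=q$. Put $\Delta=(1-q)^2-q\ge0$. The inequality at $w=q$ rearranges to $(K-2)q\ge(2-q)\Delta$. Using $\log(A/B)\ge2(A-B)/(A+B)$ for $A\ge B>0$, we have

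$$\frac{(K-2)q}{1-q}\ge(K-2)\log\frac1{1-q}=\log\frac{(1-q)^2}{q}\ge\frac{2\Delta}{1-q+q^2}.$$

Since $2(1-q)-(2-q)(1-q+q^2)=q\Delta\ge0$, this proves (7).

*Step 4.* For all $H$ and $1\le\ell\le k$,

$$N_{\ell-1}(H)\ge f(\ell-K). \tag{8}$$

If $K=k$, the right side is zero. Otherwise $K=h+1$. Let $\tau$ be the number of rounds until $H_0$ is reached, truncated at $\ell-1$, and let $J$ be the number of deviations in these rounds. Then $\tau\le h(J+1)$. By (6) and (7), $f$ changes by at most one over $h$ rounds. Hence

$$N_{\ell-1}(H)=\mathbb E\,[J+f(\ell-1-\tau)]\ge f(\ell-1-h).$$

*Step 5.* Combining (5)–(8) gives, for all $H,H'$ and $1\le\ell\le k$,

$$N_\ell(H)-N_{\ell-1}(H')\le1-q. \tag{9}$$

For $H=H_0$ this uses the first part of (7). For $H\ne H_0$ it uses (5) with $d=1$ and the second part.

If the last round of $H'$ contains $\bar z$, then (5) with $d=h$ and (8) also give

$$N_{\ell-1}(H')\le f(\ell-K)+2q\le N_\ell(H)+2q. \tag{10}$$

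We now show by induction on $\ell$ that the constant plan $z$ is optimal at every history, and strictly better than every plan starting with $\bar z$. Its expected loss at $H$ is $bN_\ell(H)$. Put $x=x(H)$. By the induction hypothesis, a plan starting with $\bar z$ loses at least $(1-x)a+xc+b\,\mathbb EN_{\ell-1}(H')$, where $H'$ is the next history. In case (i), by (9) and (4), the difference is at least $(1-q)a+qc-(1-q)b>0$. In case (ii), by (10), it is at least $\delta-q\lambda-2q(\theta-\delta)>0$. ■

**Proof of Lemma 3**

Consider the auxiliary process from $s(z)$ in which everybody always intends $z$. Its matches are independent and identically distributed. Let $R=\lfloor q\rho-T\rfloor+1$. By robustness, the true process can be coupled to agree with the auxiliary one, and stays outside $U$, until some agent ends a match with at least $R$ entries $\bar z$ in total.

Fix an agent $i$ and a number $n$. Read matches $n,n-1,\dots,1$ of the auxiliary process in this order, reading the rounds within each match forwards. Mark a round if it updates a memory of $i$ that was updated fewer than $m$ times in the matches already read. Every entry $\bar z$ that she holds after match $n$ comes from a marked round. At most $m|\mathcal H|$ matches contain marked rounds.

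Whether a round is marked is known before its actions are read. In a marked round the opponent plays $\bar z$ with conditional probability $\varepsilon$. So the probability that $i$ holds at least $R$ entries $\bar z$ after match $n$ is at most $\binom{Tm|\mathcal H|}{R}\varepsilon^R$, uniformly in $n$. By a union bound, with probability at least $1/2$ the process avoids $U$ for $\kappa\varepsilon^{-R}$ matches. ■

**Proof of Lemma 4**

By (1), (4) and continuity, there is $x_0\in(0,q)$ such that

$$(1-x)a+xc<b\,[1-(1-x)^K]\qquad\text{for all }x\in[x_0,q]. \tag{11}$$

Let $r=\lceil x_0\rho\rceil$ and $x=r/\rho$. For large $\rho$ we have $x\le q$. Take $i$ and $y$ as in the definition of a primed state, and let $H_0$ be as above. Agent $y$ will always sample $z$. Unless stated otherwise, $i$ samples $z$ at all histories named in that definition. She then plays $z$ as long as no $\bar z$ has occurred in the match.

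First play $r$ matches in which $y$ makes a mistake in the last round. This gives $i$ a total of $r$ new entries $\bar z$ at $H_0$. Then play $\rho$ matches without mistakes. In round $T-K+1$ of each, the history is $H_0$ and her horizon is $K$. In this round let her sample $r$ entries $\bar z$ and $\rho-r$ entries $z$ at $H_0$. By (3), all the required samples remain available.

Since $K\le h+1$, a single round different from $(z,z)$ is followed by $z$-simple histories to the end of the match, as long as both agents play $z$. So the constant plan $z$ loses $b[1-(1-x)^K]$, while the plan $(\bar z,z,\dots,z)$ loses $a+x(c-a)$. By (11) the second is better.

Next take a plan whose first $\bar z$ is in position $j\ge2$, and put $p=(1-x)^{j-1}$. Its losses after position $j$ are nonnegative. For $z_1$ this is because all losses are, and for $z_2$ it is because she then predicts $z_2$. Its total loss is thus at least $b(1-p)+a+px(c-a)$. This exceeds $a+x(c-a)$ by $(1-p)[b-x(c-a)]$. The excess is positive, since $b>c>0$ for $z_1$, and $b\ge0>c-a$ for $z_2$.

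So $i$ plays both actions in each of the last $\rho$ matches, and $y$ ends up undecided. ■

**Proof of Lemma 5**

Put $n=\lfloor\varepsilon^{-(2h+1)}\rfloor$. Say that a *cluster* occurs if either of the following happens:

- $2h+2$ out of $m$ consecutive new entries in one memory are mistakes;
- $2h+2$ mistakes are made in $m$ consecutive matches of one myopic agent.

The probability of a cluster in the first $n$ matches is $O(n\varepsilon^{2h+2})=O(\varepsilon)$.

*Case A: the population is one-sided.* Take $\rho\ge2h+2$. Let $r_0\le\rho$ be the least number of entries $\bar z$ in a sample that makes $\bar z$ a myopic best response. Call a $z$-convention *weak* if $U$ can be reached from it with at most $2h+1$ mistakes.

We claim that on a path with at most $2h+1$ mistakes from a $z$-convention that is not weak, no myopic agent receives $r_0$ entries $\bar z$ in total. Suppose otherwise. Stop the path after the first match in which this happens, say to $y$. Delete all matches in which only $z$ was played.

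The deletion affects only the memories of myopic agents and memories at histories without $\bar z$. These memories initially hold only $z$, and each receives at most $\rho+T$ entries $\bar z$. At each remaining round, such a memory therefore holds at least $\rho$ entries $z$. It also holds at least as many entries $\bar z$ as on the original path. So all the original beliefs are still available, and the shortened path needs no additional mistakes.

In each of her remaining matches, $y$ either receives an entry $\bar z$ or makes a mistake. She thus plays at most $r_0+2h+1\le2\rho$ matches and ends up undecided. This contradiction proves the claim.

Now divide the process into excursions between successive visits to conventions. By Proposition 1 and finiteness, from any point the probability of a further mistake before the next convention is $O(\varepsilon)$. So an excursion contains more than $2h+1$ mistakes with probability $O(\varepsilon^{2h+2})$. Also, any given agent opens the next match with any given history with conditional probability at least $\kappa\varepsilon^{2h}$. Hence, with probability tending to one, all of the following hold in the first $n$ matches:

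- no excursion contains more than $2h+1$ mistakes;
- no cluster occurs;
- every forward-looking agent visits every history at least $m$ times.

If in addition no weak convention is visited, the claim shows that myopic agents always have fewer than $r_0$ entries $\bar z$ and intend $z$. Forward-looking agents meet only myopic agents, so after $n$ matches all their entries $\bar z$ are new mistakes. As there is no cluster, the state is $z$-primed.

Thus a primed state or a weak convention is reached within $n$ matches with probability tending to one. From a weak convention, $U$ is reached in a bounded number of matches with probability at least $\kappa\varepsilon^{2h+1}$.

*Case B: $z=z_1$ and $\theta\le\delta$.* Here $a\ge c>0$. We renew memories in stages, using sets $G_0\subset G_1\subset\dots\subset G_S$ of histories.

- $G_0$ consists of the histories without $z_2$.
- The first stage adds all full histories with exactly one $z_2$.
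- The intermediate stages add the short histories with exactly one $z_2$, one at a time, in order of decreasing length.
- The last stage adds the $z_1$-simple histories whose exceptional round is $(z_2,z_2)$.

Each $G_j$ is closed under play of $(z_1,z_1)$. Call a forward-looking agent *sound* on $G_j$ if all her entries $z_2$ at histories in $G_j$ are mistakes made since the start. Put $L=(2h+2)T$ and take $\rho>\lambda k^2L/c$, which implies $\rho>L$. The next statements concern matches that begin before any cluster has occurred.

An agent who is sound on $G_j$ has at most $L$ entries $z_2$ at each history in $G_j$ throughout the match. At such a history the constant plan $z_1$ loses at most $\lambda k^2L/\rho<c$, while any plan starting with $z_2$ loses at least $c$. So she intends $z_1$. The same is true of a myopic agent with at most $L$ entries $z_2$.

By induction over matches, all forward-looking agents stay sound on $G_0$, matches without mistakes contain only $z_1$, and myopic agents have at most $L$ entries $z_2$. Moreover, once all forward-looking agents are sound on $G_j$, they remain so.

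Stage $j$ begins with all of them sound on $G_{j-1}$. Let $F=G_j\setminus G_{j-1}$, and call the entries then stored at histories in $F$ *old*. A match is *critical* if it visits $F$ and involves an agent who still has an old entry. It is *successful* if such an agent plays a myopic opponent and visits a history at which she has an old entry.

A successful match erases an old entry. As long as all critical matches are successful, new entries on $F$ come only from myopic agents or from agents who are sound on $G_j$. These agents intend $z_1$. So when no old entry is left, everybody is sound on $G_j$ and the stage ends.

We claim that, at every match during such a stage, the conditional probabilities satisfy

$$\Pr(\text{successful})\ge\kappa\Pr(\text{critical}),\qquad \Pr(\text{successful})\ge\kappa\varepsilon^{2h}. \tag{12}$$

*First and last stage.* Put $\nu=1$ in the first stage and $\nu=2$ in the last. A visit to $F$ requires $\nu$ mistakes. For the last stage this holds because everybody now intends $z_1$ at all histories with at most one $z_2$. So $\Pr(\text{critical})=O(\varepsilon^\nu)$.

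Take an agent $i$ with an old entry. Among the histories at which she has one, choose $Y$ ending in the fewest rounds of $(z_1,z_1)$, say $d\le h-1$. Match her with a myopic agent, and produce the exceptional round of $Y$ in round $T-d-1$ by $\nu$ mistakes. If both then play $z_1$, the histories in rounds $T-d,\dots,T-1$ lie in $F$ and hold no old entry of $i$, and the history in round $T$ is $Y$.

Let her sample $z_1$ at the former histories and a single action at $Y$. In each of rounds $T-d,\dots,T-1$, consider the plan that plays $z_1$ before round $T$ and, if her horizon reaches round $T$, matches the prediction at $Y$. This plan loses at most $c$. Any plan starting with $z_2$ loses at least $a\ge c$. So she can play $z_1$ and reach $Y$ without further mistakes. Thus $\Pr(\text{successful})\ge\kappa\varepsilon^\nu$, which gives (12).

*Intermediate stages.* Here $F=\{Y\}$ with $Y$ short, so a match visits $Y$ only by opening with it. For a given pair of agents, the probability of this opening is a product of two factors. Each factor is the probability that one agent follows $Y$ when the other does, and it does not depend on who the other is.

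Let $i$ have an old entry. If the $z_2$ in $Y$ belongs to her partner, the partner's factor is at most $\varepsilon$, because that action is taken at a history in $G_0$. A myopic partner's factor is at least $\varepsilon(1-\varepsilon)^h$. If the $z_2$ belongs to $i$, the corresponding bounds are $1$ and $(1-\varepsilon)^h$. Summing over pairs gives the first part of (12). The second part holds because any given action pair has probability at least $\varepsilon^2$ in any round.

To finish, stop the process when the last stage ends, when a critical match is unsuccessful, or when a cluster has occurred. At most $M=m|\mathcal H|(|C_1|+|C_2|)$ successful matches are needed. By (12), with probability at least $\kappa^M$ we do not stop at an unsuccessful critical match. Also by (12), the expected stopping time is $O(\varepsilon^{-2h})$, so it exceeds $n$ with probability $O(\varepsilon)$. Hence all stages are completed within $n$ matches, without a cluster, with probability at least $\kappa^M-O(\varepsilon)$. The resulting state is $z_1$-primed. ■

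**Proof of Proposition 2**

We first give a sufficient condition for selection. Suppose $z$ is robust. Suppose also that the expected time to reach $U$ from every state in $W(\bar z)$ is $O(\varepsilon^{-\alpha})$, where $0<\alpha<q\rho-T$. We show that $z$ is selected.

Let $\tau$ be the first return time to $U$. Since $U$ can be reached from every state, the cycle formula for finite Markov chains gives, for every set $B$ of states,

$$\mu^\varepsilon(B)=\sum_{s\in U}\mu^\varepsilon(s)\,\mathbb E_s\,\#\{0\le t<\tau:s_t\in B\}. \tag{13}$$

Take $s\in U$. By Lemma 1 there is a path without mistakes from $s$ to $s(z)$. Let $s'$ be its last state in $U$. Then $\mu^\varepsilon(s')\ge\kappa\mu^\varepsilon(s)$, and by Lemma 3, $\mathbb E_{s'}\tau\ge\kappa\varepsilon^{-(q\rho-T)}$. Applying (13) to the whole state space gives $\mu^\varepsilon(U)=O(\varepsilon^{q\rho-T})$. Applying it to $W(\bar z)$ gives $\mu^\varepsilon(W(\bar z))=O(\varepsilon^{q\rho-T-\alpha})\to0$. By Proposition 1, every stochastically stable state is a $z$-convention.

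(i) and (ii). Let $z$ be the action with the higher index. It is robust by Lemma 2. Lemmas 4 and 5 apply to $\bar z$. From any state in $W(\bar z)$, the process reaches $U$ or a $\bar z$-convention in bounded time with probability at least $\kappa$. It therefore reaches $U$ within $O(\varepsilon^{-(2h+1)})$ matches with probability at least $\kappa\varepsilon^{\lceil x_0\rho\rceil+2h+1}$. If it fails to do so, it is still in $W(\bar z)$ and the argument can be repeated. So we can take $\alpha=\lceil x_0\rho\rceil+4h+2$. As $x_0<q$, this is below $q\rho-T$ for large $\rho$.

(iii) Since $\theta\le\delta$ and $q<1/2$, the hypothesis implies $I(z_1)>I(z_2)$, so $z_1$ is robust. The hypothesis also says that $p:=\delta/(\lambda+\delta-\theta)<q$. From a $z_2$-convention, match two myopic agents $\lceil p\rho\rceil$ times, with the same agent making one mistake in each match. The other agent becomes undecided. So we can take $\alpha=\lceil p\rho\rceil$, which is below $q\rho-T$ for large $\rho$. ■

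**Proof of Proposition 3**

Recall that $q_K\to0$. If $\theta<0$, Proposition 2(ii) applies for every $K$. If $0<\theta\le\delta$, Proposition 2(i) applies for large $K$.

If $\theta>\delta$, take $K$ large enough that $q(\lambda+2\theta)<\delta$. Then $z_2$ is robust by Lemma 2(ii), and $I(z_1)=q\lambda<\delta<I(z_2)$. In a one-sided population Lemmas 4 and 5 apply to $z_1$. The argument for parts (i) and (ii) of Proposition 2 then shows that $z_2$ is selected. ■
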